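# Small Linear Sketches Cannot Share Updates Among the Sub-Queries of a Star Join at High Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

A query optimizer needs the cardinalities of the sub-queries of a join. The convolution sketch of Heddes, Nunes, Givargis and Nicolau supports one multi-join query by changing a single counter per tuple. However, the center of a star join with $d$ join attributes occurs in $2^d-1$ sub-queries, and each receives its own sketch. We study how far this update cost can be reduced.

For fixed $d$, small error $\epsilon$ and a large domain, we prove that every linear sketch with $O(\epsilon^{-2})$ counters and the same mean-square guarantee must change $2^d-1$ counters on some update. This holds for arbitrary estimators and non-negative real frequencies.

Sharing becomes possible with more memory. For linear estimators with bounded cancellation, we determine the optimal update cost at size $O(\epsilon^{-2k})$ within a factor $k(d+1)$, for every $1\le k\le d$. For arbitrary estimators on non-negative data with failure probability $1/10$, the optimal cost falls from $\Theta(2^d)$ at size $O(\epsilon^{-2})$ to $\Theta(d)$ at size $\epsilon^{-5}$. Sizes count counters and exclude random seeds.

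## 1 Introduction

A sketch of a data stream is useful only if it can be maintained as quickly as the data arrives. For join cardinalities, this requirement has shaped a sequence of methods. The AMS sketch [2] and its multi-join extension [8] modify all their counters for each tuple. The Count sketch [5] modifies one counter per estimate. Heddes et al. [13] brought this efficiency to acyclic multi-joins through circular convolution. They later reduced the size for acyclic queries to a polynomial in the number of joins and added support for cyclic queries [14].

These guarantees concern a single query. The main application in [13] is query optimization, where intermediate results must be estimated too. As Section 3.4 of that paper explains, different sub-queries generally use different sketches. A fact table joined to $d$ dimension tables therefore needs $2^d-1$ counter changes per tuple if every sub-query is to be supported.

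There is reason to expect savings. All these counter addresses are computed from just $d$ bin values. Moreover, the AMS counters of all sub-queries can share an update: they are the Walsh–Hadamard transform of a single histogram of the $d$ signs. The AMS method, however, needs on the order of $\epsilon^{-2}$ such histograms. Can a sketch share updates among sub-queries while keeping its size at $O(\epsilon^{-2})$ and its update cost independent of $\epsilon$?

We show that it cannot. For fixed $d$ and sufficiently small $\epsilon$, a linear sketch of that size with the mean-square guarantee of [13] cannot save even one of the $2^d-1$ counter changes. The bound allows any distribution on real matrices and any estimation procedure.

We then study what additional memory buys. Addressing counters by a Reed–Solomon syndrome of the bin values lets one update serve many sub-queries. For linear estimators with bounded cancellation, a class containing those of [8, 13], this construction is optimal up to a factor $O(d^2)$ in update cost at each size $O(\epsilon^{-2k})$. Finally, on non-negative data with constant failure probability, a non-linear estimator needs only $O(d)$ changes per tuple at a size slightly above $\epsilon^{-4}$. This is optimal for sizes polynomial in $1/\epsilon$.

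## 2 Background

This section defines the problem and reviews earlier work. Table 1 collects the notation.

**Table 1. Notation**

| Symbol | Definition |
|---|---|
| $[n]=\{0,\dots,n-1\}$ | Domain of an attribute |
| $x\in\Omega=[n]^d$, $x_S$ | A tuple and its projection on $S\subseteq[d]$ |
| $F$, $F_S$ | Frequencies of the central relation and their marginal on $S$ |
| $g_u$ | Frequencies of the relation joined on attribute $u$ |
| $Q_S$, $X_S$, $B_S$ | Cardinality, estimate and error scale of sub-query $S$ |
| $\Pi$, $M$, $t$ | Sketch matrix, size and update cost |
| $P(x)$ | Counters changed by tuple $x$ |

### 2.1 Sub-queries of a star join

A central relation with frequencies $F\in\mathbb R^\Omega$ is joined on each attribute $u\in[d]$ to a relation with frequencies $g_u\in\mathbb R^n$. Each non-empty $S\subseteq[d]$ specifies a sub-query. With $F_S(a)=\sum_{x:x_S=a}F(x)$, its cardinality and error scale are

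$$Q_S=\sum_{a\in[n]^S}F_S(a)\prod_{u\in S}g_u(a_u),\qquad B_S=\|F_S\|_2\prod_{u\in S}\|g_u\|_2 .$$

These sub-queries occur in any acyclic query in which some relation has $d$ join attributes. Our lower bounds therefore apply to those queries as well.

### 2.2 Linear sketching

A *linear sketch* of size $M$ stores $\Pi F$, where $\Pi\in\mathbb R^{M\times\Omega}$ is determined by a random seed independent of the data. The seed is not counted in the size. Let $P(x)$ be the support of column $x$. The *update cost* is at most $t$ if $|P(x)|\le t$ for every seed and tuple.

An *estimator* computes $X_S$ as a measurable function of the seed, $\Pi F$, $S$ and the vectors $g_u$. Our lower bounds give it the $g_u$ in full. Our constructions need only their Count sketches.

**Definition 2.1 (Accuracy).** A sketch is *$(\epsilon,\delta)$-accurate* for a family $\mathcal S$ if
$$\Pr\big[|X_S-Q_S|>\epsilon B_S\big]\le\delta$$
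for each $S\in\mathcal S$ and all non-negative inputs. It is *$\epsilon$-accurate in mean square* if instead $\mathbb E(X_S-Q_S)^2\le\epsilon^2B_S^2$.

Throughout, $0<\epsilon\le1$. Frequencies are real, as in the streaming model of [13]. Some such convention is necessary, since one exact real counter can encode an entire integer vector.

**Definition 2.2 (Cancellation).** An estimator is *linear* if $X_S=\langle\lambda,\Pi F\rangle$ with $\lambda$ independent of $F$. It has *cancellation at most* $\kappa\ge1$ if, whenever the $g_u$ are standard basis vectors, every tuple $y$ satisfies
$$\mathbb E\sum_c(\lambda_c\Pi_{c,y})^2\le\kappa\,\mathbb E\Big(\sum_c\lambda_c\Pi_{c,y}\Big)^2 .$$

A linear estimator that reads one array, in which each tuple has one counter, has $\kappa=1$. So does an average of independent unbiased estimators of this kind, because the cross terms have non-negative expectation.

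### 2.3 The convolution sketch

Choose independent hash functions $h_u:[n]\to\mathbb Z_m$ and $\sigma_u:[n]\to\{\pm1\}$ that are 2-wise and 4-wise independent, respectively. For sub-query $S$, an update $(x,\Delta)$ adds $\Delta\prod_{u\in S}\sigma_u(x_u)$ to counter $\sum_{u\in S}h_u(x_u)$. The resulting vector $\mathbf c_S$ is the Tensor sketch [18] of $F_S$. If $\mathbf c'_u$ is the Count sketch of $g_u$ under $h_u,\sigma_u$, the estimate is

$$X_S=\sum_{j\in\mathbb Z_m^S}\mathbf c_S\Big[\sum_{u\in S}j_u\Big]\prod_{u\in S}\mathbf c'_u[j_u].$$

**Theorem 2.1 (Heddes et al.).** For all real inputs, $\mathbb E X_S=Q_S$ and $\operatorname{Var}X_S\le3^{|S|}B_S^2/m$.

*Proof.* This is Theorem 3.1 of [13] for a star. ∎

Keeping one such sketch per sub-query gives mean-square accuracy $\epsilon$ with size $O(6^d\epsilon^{-2})$ and update cost $2^d-1$.

### 2.4 Other related work

Dobra et al. [9] study when several join queries can reuse the same AMS sketches. Cormode, Dickens and Woodruff [7] prove $2^{\Omega(d)}$ space bounds for frequency problems on a projection chosen after the stream. Neither gives a lower bound on update cost. Larsen, Nelson and Nguyễn [17] do bound update time, in the more general non-adaptive cell probe model. Their randomized bounds grow with $\log(1/\delta)$ and are trivial for constant $\delta$. We know of no earlier non-trivial update bound for sub-queries.

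In network measurement, CocoSketch [20] and randomized hierarchical heavy hitters [3] support many projections with fast updates. Their errors depend on the total stream weight, whereas ours are relative to $\|F_S\|_2$. Theorem 3.5 borrows from [3] the idea of sending each tuple to one random projection. It also treats heavy items separately, as skimmed sketches do [11].

Our main proof adapts the sampling argument of Katz and Trevisan for locally decodable codes [16], a relative of the cell sampling used in [17]. It also uses a standard rank bound for near-identity matrices [1] and the smooth priors associated with the van Trees inequality [12]. The trade-off uses asymmetric covering codes [6] and Bollobás's inequality [4], the latter in the manner of Frankl and Pach [10].

## 3 Method

We first explain the obstruction to sharing, then show how more memory overcomes it, and finally state the bounds.

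### 3.1 Key insight: each sub-query owns a counter

Fix $\Pi$. For a counter $c$ and a set $T\subseteq[d]$, define
$$\mu_T^c(x)=\Pr_y\big[c\in P(y)\mid y_T=x_T\big],$$
where $y$ is uniform in $\Omega$. Note that $\sum_c\mu^c_T(x)\le t$.

In the convolution sketch for $S$, knowing $x_S$ determines the counter of $x$, while knowing a proper subset of these attributes reveals almost nothing about it. Thus $\mu_S^c(x)$ is large and $\mu_T^c(x)$ is small for all $T\subsetneq S$. We say that $S$ *owns* such a counter at $x$.

The proof shows that ownership arises in every small accurate sketch. Suppose $S$ owns no counter at $x$. Then each counter of $x$ is either predictable from a proper subset of $S$ or rarely used by tuples with projection $x_S$. On a grid of projections, there are few counters of the first kind. By varying the attributes outside $S$, we can confine those of the second kind to a small random set. Many grid points then pass through too few counters to be distinguished.

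Finally, two sets $S$ and $S'$ rarely own the same counter, because $x_S$ and $x_{S'}$ are independent given $x_{S\cap S'}$.

### 3.2 Sharing with more memory, by example

Let $d=3$, let $m\ge3$ be prime, and abbreviate $h_u(x_u)$ to $h_u$. Address an array by the three signs and by the pair
$$(p_0,p_1)=(h_0+h_1+h_2,\;h_1+2h_2).$$
The values $p_0$, $p_1$, $p_1-p_0$ and $p_1-2p_0$ depend on exactly the attributes $\{0,1,2\}$, $\{1,2\}$, $\{0,2\}$ and $\{0,1\}$. One array of $8m^2$ counters therefore contains convolution sketches for four sub-queries.

In general, a set $W\subseteq[d]$ *covers* $S$ if $S\subseteq W$ and $|W\setminus S|<k$. Algorithm 1 serves all sets covered by $W$ with one counter change.

> **Algorithm 1. Shared array for $W$** ($m\ge d$ prime, $0^0=1$)
>
> **Update** $(x,\Delta)$. Compute $p_j=\sum_{u\in W}u^jh_u(x_u)\bmod m$ for $j\in[k]$. Add $\Delta$ to the cell indexed by $(p_j)_{j\in[k]}$ and $(\sigma_u(x_u))_{u\in W}$.
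>
> **Inference** for $S$ covered by $W$.
> 1. Expand $A(z)=\prod_{v\in W\setminus S}(z-v)=\sum_{j<k}A_jz^j$ over $\mathbb Z_m$.
> 2. Multiply each cell by its signs for the attributes in $S$, and add it to position $\sum_jA_jp_j$ of a new vector $\mathbf c_S$.
> 3. For each $u\in S$, move entry $j$ of $\mathbf c'_u$ to position $A(u)j$.
> 4. Apply the estimator of Section 2.3.

### 3.3 Analysis

In each statement, $C$ denotes a sufficiently large absolute constant. The main theorem applies to any family of sub-queries and any estimator.

**Theorem 3.1.** Let $\mathcal S$ consist of $q$ non-empty subsets of $[d]$, each of size at most $s$. Let $\eta>0$, $\epsilon\le(\eta/(2sq))^{Cs}$ and $n\ge\epsilon^{-C}$. If a linear sketch is $(\epsilon,\delta)$-accurate for $\mathcal S$ and has update cost $1\le t\le(1-\delta-\eta)q$, then
$$M\ge\Big(\frac{\eta}{2^sq}\Big)^{C}\,\epsilon^{-2-1/(st)} .$$

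*Proof.* See Appendix A. ∎

**Corollary 3.2.** Fix $d$ and $K$. For all sufficiently small $\epsilon$ and all $n\ge\epsilon^{-C}$, a linear sketch of size at most $K\epsilon^{-2}$ that is $\epsilon$-accurate in mean square for $\mathcal S$ has update cost at least $|\mathcal S|$.

*Proof.* By Chebyshev's inequality, the sketch is $(\epsilon\sqrt{2q},\frac1{2q})$-accurate. Take $\eta=\frac1{2q}$, so that $(1-\delta-\eta)q=q-1$. Theorem 3.1 excludes $1\le t\le q-1$, and $t=0$ is clearly impossible. ∎

One convolution sketch per sub-query attains this cost exactly. For larger sketches, the relevant quantity is
$$\beta(d,k)=\sum_{j=1}^d\frac{\binom dj}{\binom{j+k-1}{k-1}} .$$
Its $j$th term equals $\binom{d+k-1}{j+k-1}/\binom{d+k-1}{k-1}$. Hence, for $1\le k\le d$,
$$2^{d+k-2}\le\beta(d,k)\binom{d+k-1}{k-1}\le2^{d+k-1}.\tag{1}$$
In particular, $\beta(d,k)=\Theta(2^d/d^{k-1})$ for fixed $k$. Also, $\beta(d,1)=2^d-1$.

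**Theorem 3.3.** For $1\le k\le d$, there is a linear sketch of size at most $(C^d\epsilon^{-2})^k$ and update cost at most $(d+1)\beta(d,k)$ that is $\epsilon$-accurate in mean square for all sub-queries. Its estimator is linear and unbiased, with cancellation 1. The guarantee also holds for signed inputs.

**Theorem 3.4.** Let $1\le k\le d$ and $n\ge\epsilon^{-2}$. Suppose a linear sketch is $\epsilon$-accurate in mean square for all sub-queries, using a linear estimator with cancellation at most $\kappa$. If $M\le(C^d\kappa\epsilon^2)^{-(k+1)}$, then $t\ge\beta(d,k)/k$.

*Proof.* Both theorems are proved in Appendix B. ∎

Hoeffding's inequality and (1) give $\beta(d,k)\ge\frac12e^{(d-k+1)^2/(4d)}$. For estimators with bounded cancellation, an update cost polynomial in $d$ therefore requires size $\epsilon^{-2d+O(\sqrt{d\log d})}$ as $\epsilon\to0$. This is nearly the size of an array indexed by all $d$ bin values, such as the partitioned sketch in COMPASS [15].

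With a constant failure probability, a non-linear estimator can exploit non-negativity and do much better.

**Theorem 3.5.** For $0<\zeta\le1$, there is a linear sketch of size at most $C^d\zeta^{-1}\epsilon^{-4-\zeta}$ and update cost $O(d/\zeta)$ that is $(\epsilon,1/10)$-accurate for all sub-queries on non-negative inputs.

**Theorem 3.6.** Let $\epsilon\le1/C$ and $n\ge(M/\epsilon)^C$. Every linear sketch of size $M$ that is $(\epsilon,1/10)$-accurate for the $d$ singleton sub-queries has
$$t=\Omega\Big(\frac{d\log(1/\epsilon)}{\log(M/\epsilon)}\Big).$$

*Proof.* Both theorems are proved in Appendix C. ∎

**Table 2. Optimal update cost for all sub-queries**, with $d$ fixed, $\epsilon$ small and $n$ large. Constants in the size column are sufficiently large functions of $d$.

| Estimator | Guarantee | Size | Update cost |
|---|---|---|---|
| Any | Mean square | $O(\epsilon^{-2})$ | Exactly $2^d-1$ |
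| Linear, bounded cancellation | Mean square | $O(\epsilon^{-2k})$ | Between $\beta(d,k)/k$ and $(d+1)\beta(d,k)$ |
| Any | $\delta=1/10$, non-negative data | $O(\epsilon^{-2})$ | $\Theta(2^d)$ |
| Any | $\delta=1/10$, non-negative data | $\epsilon^{-5}$ | $\Theta(d)$ |

### 3.4 Consequences for query optimizers

Heddes et al. observe that a sketch can be reused among joins on the same attribute. Corollary 3.2 shows that, in its regime, different attribute sets permit no saving in updates. An optimizer that restricts attention to $q$ attribute sets of a relation pays exactly $q$ counter changes per tuple, however much those sets overlap.

The bounds take effect at different accuracies. To exclude cost $t$ at size $2^{O(d)}\epsilon^{-2}$ for all sub-queries, Theorem 3.1 needs $\log(1/\epsilon)$ of order $d^2t$. It is thus an asymptotic statement. Theorem 3.4 gives the cost $2^d-1$ already for $\epsilon=2^{-O(d)}$, within its narrower class of estimators.

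## 4 Conclusion

At high accuracy and size $O(\epsilon^{-2})$, no linear sketch with the same mean-square guarantee has cheaper updates than one convolution sketch per sub-query. More memory allows sharing. We have determined its extent up to a factor $O(d^2)$ for linear estimators with bounded cancellation. For non-negative data with failure probability $1/10$ and size $\epsilon^{-5}$, we have determined it up to a constant.

Two questions remain for unrestricted estimators. One is whether the size $\epsilon^{-2-1/(st)}$ in Theorem 3.1 can be raised toward $\epsilon^{-4}$. The other is whether the trade-off of Theorem 3.4 holds for all estimators when frequencies may be negative.

## A Proof of Theorem 3.1

### A.1 Smooth noise and parameters

Call $\xi$ a *noise vector* if its coordinates are independent with density $2\sin^2(\pi v)$ on $[0,1]$. The logarithmic derivative of this density has mean 0 and variance $4\pi^2$. The joint density $\psi$ therefore satisfies $\int|\partial_z\psi|\le2\pi$ for every unit vector $z$. This has two consequences.

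- **(N1)** Shifting $\xi$ by $w$ changes its law by at most $\pi\|w\|_2$ in total variation.
- **(N2)** If a set meets each line parallel to $z$ within an interval of length $L$, its probability is at most $\pi L$.

The first follows by integrating along the shift. The second holds because, on each such line, $\sup\psi\le\frac12\int|\partial_z\psi|$.

We may assume $M\le\epsilon^{-3}$, since otherwise the theorem holds. Set
$$\alpha=\frac\eta{17},\qquad\gamma=\frac{2\pi2^{s/2}\epsilon}{\alpha},\qquad K_0=\frac{\alpha^3}{4\gamma^2},\qquad p^{2t}=\frac{4sqt^4}{\alpha^6K_0^{1/s}},$$
$$J=\Big\lceil\frac1{\alpha^2p^t}\Big\rceil,\qquad\tau=\frac{\alpha^2p^t}{t},\qquad\tau'=\frac{\alpha\tau^2}{qt}=\frac{4st}{\alpha K_0^{1/s}} .$$
The hypothesis on $\epsilon$ ensures $0<p<1$, and hence $K_0^{1/s}\ge4s$. It follows that $Jp^t\le2/\alpha^2$ and $J\le\alpha\sqrt{K_0}\le1/(2\gamma)$.

### A.2 From accuracy to linear functionals

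Fix $S\in\mathcal S$. A *sample* consists of a point $a\in[n]^S$ and tuples $x^1,\dots,x^J$ with projection $a$. It is *resolved* by $\Pi$ if the row space of $\Pi$ contains a function $\varphi:\Omega\to\mathbb R$ such that
$$\varphi(x^j)\ge\tfrac12\ \text{ for all }j,\qquad\mathbb E_y\big[\min(\varphi(y)^2,1)\mid y_T=a_T\big]\le2\gamma^2\ \text{ for all }T\subsetneq S.\tag{2}$$

**Lemma A.1.** Every sample is resolved with probability at least $1-\delta-2\alpha$ over the seed.

*Proof.* For each $T\subsetneq S$, draw a list $Z_T$ of $N$ independent uniform tuples with $y_T=a_T$.

The sets $\{y:\varphi(y)>v\}$, with $\varphi$ in the row space and $v\in\mathbb R$, have VC dimension at most $M+1$. Moreover,
$$\min(\varphi^2,1)=\int_0^1\big(\mathbf 1[\varphi>\sqrt v]+\mathbf 1[-\varphi>\sqrt v]\big)\,dv .$$
We apply the Vapnik–Chervonenkis theorem [19], whose sample bound is polynomial in the dimension, the inverse accuracy and the inverse failure probability. Some $N=\epsilon^{-O(1)}$ then has the following property for each $\Pi$. Except with probability $\alpha/2$, the average of $\min(\varphi^2,1)$ on $Z_T$ is within $\gamma^2$ of its expectation, for all $\varphi$ and $T$ simultaneously.

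Since $n\ge\epsilon^{-C}$, the projections on $S$ of all drawn tuples differ from each other and from $a$, except with probability $\alpha/2$. Fix lists with this distinctness property.

Let $Z_*=\{x^1,\dots,x^J\}$. Put $\omega_y=1/J$ on $Z_*$, $\omega_y=N^{-1/2}$ on the lists, and $\omega_y=0$ elsewhere. Take $F(y)=\omega_y\xi_y$ for a noise vector $\xi$, and $g_u=e_{a_u}$. Then
$$B_S\le2^{s/2},\qquad Q_S=\langle\omega\mathbf 1_{Z_*},\xi\rangle .$$

For a fixed seed, let $D$ be the distance from $\omega\mathbf 1_{Z_*}$ to the row space of $\Pi\operatorname{diag}(\omega)$. If $D>0$, the kernel of this matrix contains a unit vector $z$ with $\langle\omega\mathbf 1_{Z_*},z\rangle=D$. Moving $\xi$ along $z$ leaves the estimate unchanged and changes $Q_S$ at rate $D$. By (N2), the estimate succeeds with probability at most $2\pi2^{s/2}\epsilon/D=\alpha\gamma/D$. Accuracy therefore forces $\Pr[D\le\gamma]\ge1-\delta-\alpha$.

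When $D\le\gamma$, some $\varphi$ in the row space of $\Pi$ satisfies
$$\frac1{J^2}\sum_{y\in Z_*}(1-\varphi(y))^2+\frac1N\sum_{T\subsetneq S}\sum_{y\in Z_T}\varphi(y)^2\le\gamma^2 .$$
Thus $\varphi(x^j)\ge1-J\gamma\ge\frac12$, and uniform convergence gives the rest of (2). The two exceptional events cost a further $\alpha$. ∎

### A.3 From linear functionals to ownership

Fix $\Pi$. We say that $S$ *owns* $c$ at $x$ if
$$c\in P(x),\qquad\mu_S^c(x)\ge\tau,\qquad\mu_T^c(x)<\tau'\ \text{ for all }T\subsetneq S.$$
Call $x$ *free* if $S$ owns no counter at $x$. A *random sample* has $a$ uniform and the $x^j$ independent and uniform subject to $x^j_S=a$.

**Lemma A.2.** If $pM\le\alpha K_0/e$, then for uniform $x$,
$$\Pr[x\text{ is free}]\le\Pr[\text{a random sample is not resolved}]+14\alpha .$$

*Proof.* Call $a$ *exposed* if at least an $\alpha$ fraction of the tuples with projection $a$ are free. Then $\Pr[x\text{ is free}]\le\alpha+\Pr[a\text{ is exposed}]$. Let $\rho$ be the probability that a random sample is resolved and its point is exposed. It suffices to show $\rho\le13\alpha$.

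*The grid.* Let $\ell=\lfloor K_0^{1/|S|}\rfloor$ and $K=\ell^{|S|}$. Then $\ell\ge K_0^{1/s}/2\ge s$, so
$$K_0/e\le K\le K_0,\qquad\ell\tau'\ge2st/\alpha .$$
Draw $\ell$ independent uniform values for each attribute in $S$. They define points $a_i$ for $i\in[\ell]^S$. Extend each point independently to a random sample $x_i^1,\dots,x_i^J$. Let $\varphi_i$ be a witness to (2), chosen as a function of that sample alone. Set $\varphi_i=0$ if there is no witness.

*Two kinds of counters.* A counter is *common* if $\mu_T^c(a_i)\ge\tau'$ for some $i$ and some $T\subsetneq S$. The number of common counters is at most
$$\frac t{\tau'}\sum_{T\subsetneq S}\ell^{|T|}=\frac t{\tau'}\big((\ell+1)^{|S|}-\ell^{|S|}\big)\le\frac{2stK}{\ell\tau'}\le\alpha K .$$
Let $L(x)=\{c\in P(x):\mu_S^c(x)<\tau\}$. If $x_i^j$ is free, each of its counters is common or belongs to $L(x_i^j)$.

*Sampling counters.* Form a set $V$ by including each counter independently with probability $p$. *Accept* $x_i^j$ if it is free, $L(x_i^j)\subseteq V$, and an independent coin of bias $p^{t-|L(x_i^j)|}$ shows heads. Given all samples, each free tuple is accepted with probability exactly $p^t$.

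Condition on an exposed $a_i$ with free fraction $f\ge\alpha$, and let $Y$ count its accepted tuples. Then $\mathbb EY=Jfp^t$. Given one tuple of the sample, another shares a counter of its set $L$ with probability at most $t\tau$. If the two sets $L$ are disjoint, the acceptances are independent. Both tuples are therefore accepted with probability at most $f^2p^{2t}+ft\tau p^t$. Chebyshev's inequality gives
$$\Pr[Y=0]\le\frac1{Jfp^t}+\frac{t\tau}{fp^t}\le2\alpha .$$

*Interference.* Define
$$I_i=\sum_{i'\ne i}\sum_j\mathbf 1[x_{i'}^j\text{ is accepted}]\,\min\big(\varphi_i(x_{i'}^j)^2,1\big).$$
Given sample $i$, the tuple $x_{i'}^j$ is uniform subject to agreeing with $a_i$ on $T=\{u:i_u=i'_u\}\subsetneq S$. By (2), $\mathbb EI_i\le KJp^t\cdot2\gamma^2\le\alpha$.

*Rank.* Call $i$ *good* if $a_i$ is exposed, its sample is resolved, it has an accepted tuple $y_i$, and $I_i<1$. The number $b$ of good indices satisfies $\mathbb Eb\ge(\rho-3\alpha)K$.

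On the good indices, define $G_{i,i'}=\varphi_i(y_{i'})/\varphi_i(y_i)$. The diagonal entries are 1. Since $I_i<1$, no term of $I_i$ is truncated, so each row has squared norm at most 5. The inequality $(\operatorname{tr}G)^2\le\operatorname{rank}(G)\|G\|_F^2$ yields $\operatorname{rank}G\ge b/5$.

On the other hand, $G$ factors through the columns of $\Pi$ at the tuples $y_i$. These columns are supported on $V$ and the common counters. Taking expectations,
$$(\rho-3\alpha)K/5\le pM+\alpha K\le2\alpha K .$$
Hence $\rho\le13\alpha$. ∎

### A.4 Owners are distinct

**Lemma A.3.** For $S\ne S'$ and uniform $x$, the probability that some counter is owned by both at $x$ is at most $\alpha/q$.

*Proof.* The set $T=S\cap S'$ is a proper subset of at least one of them. A doubly owned counter thus has $\mu_T^c(x)<\tau'$. Given $x_T$, the variables $\mu_S^c(x)$ and $\mu_{S'}^c(x)$ are independent, each with mean $\mu_T^c(x)$. By Markov's inequality, the probability in question is at most
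$$\sum_c\mathbb E\Big[\frac{\mu_T^c(x)^2}{\tau^2}\,\mathbf 1[\mu_T^c(x)<\tau']\Big]\le\frac{t\tau'}{\tau^2}=\frac\alpha q .\qquad∎$$

*Proof of Theorem 3.1.* Suppose $pM\le\alpha K_0/e$. By Lemmas A.1 and A.2, the expected number of sets in $\mathcal S$ that own a counter at a uniform $x$ is at least $(1-\delta-16\alpha)q$.

This number is at most $t$ plus the number of pairs that own a counter in common. By Lemma A.3, its expectation is at most $t+\alpha q/2$. Thus $t>(1-\delta-\eta)q$, a contradiction. We conclude that
$$M>\frac{\alpha K_0}{ep}\ge\frac{\alpha^4}{2et^2\sqrt{sq}}\,K_0^{1+1/(2st)} .$$
Substituting $K_0=\alpha^5/(16\pi^22^s\epsilon^2)$ and using $t\le q$ proves the theorem. ∎

## B The trade-off for linear estimators

*Proof of Theorem 3.3.* Choose a prime $m$ between $3^d\epsilon^{-2}$ and twice that number. In Algorithm 1,
$$\sum_jA_jp_j=\sum_{u\in W}A(u)h_u(x_u),$$
and within $W$ the coefficient $A(u)$ is non-zero exactly on $S$. The functions $A(u)h_u$, for $u\in S$, are again independent and 2-wise independent. Inference therefore produces the sketches of Section 2.3 for these bin functions, and Theorem 2.1 applies. Only one array is read, so $\kappa=1$.

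It remains to cover all non-empty sets. For $1\le j\le d-k+1$, put $r_j=\binom dj/\binom{j+k-1}{k-1}\ge1$ and draw $\lceil dr_j\rceil$ uniform sets $W$ of size $j+k-1$. Each covers a given $j$-set with probability $1/r_j$, so that set is missed with probability at most $e^{-d}$. By a union bound, some outcome misses no set of these sizes. All larger sets are covered by $W=[d]$, which is drawn when $j=d-k+1$.

We obtain at most $(d+1)\beta(d,k)$ arrays, each with at most $2^dm^k$ counters. ∎

For the lower bound, call a sequence of sets *growing* if each has an element that lies in none of its predecessors. We use Bollobás's inequality [4]: if finite sets satisfy $S_i\cap Y_j=\emptyset$ exactly when $i=j$, then
$$\sum_i\binom{|S_i|+|Y_i|}{|S_i|}^{-1}\le1 .$$

**Lemma B.1.** If a family $\mathcal F$ of non-empty subsets of $[d]$ has no growing sequence of length $k+1$, then
$$\sum_{S\in\mathcal F}\binom{|S|+k-1}{k-1}^{-1}\le k .$$

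*Proof.* Strictly increasing chains are growing, so $\mathcal F$ splits into at most $k$ antichains. Fix one of them.

For each member $S$, choose a minimal $Y_S\subseteq[d]\setminus S$ that meets every other member. By minimality, each $u\in Y_S$ has a member $S_u$ with $S_u\cap Y_S=\{u\}$. The sequence consisting of $S$ followed by the sets $S_u$ is growing, so $|Y_S|\le k-1$. Bollobás's inequality bounds the contribution of this antichain by 1. ∎

*Proof of Theorem 3.4.* We may assume $t\le2^d$. Since $M\ge1$, the hypothesis gives $\epsilon^2\le C^{-d}$. Put
$$\theta=\frac1{8d2^d},\qquad R=\frac{\theta^2}{20t^3\kappa\epsilon^2}.$$
Say that $c\in P(x)$ *serves* $S$ at $x$ if $\mu_S^c(x)\ge R\,\mu_{S\setminus\{u\}}^c(x)$ for all $u\in S$. Probabilities below are over the seed and a uniform $x$.

*Every set is usually served.* Fix $S$, and let $\lambda$ be the coefficient vector for $g_u=e_{x_u}$. Accuracy on $F=e_x$ gives $\sum_c\lambda_c\Pi_{c,x}\ge\frac12$, except with probability $4\epsilon^2$. In that case some $c\in P(x)$ satisfies
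$$\lambda_c^2\Pi_{c,x}^2\ge\frac1{4t^2}.\tag{3}$$

For $T=S\setminus\{u\}$, let $v_T^c(x)=\mathbb E_y[\Pi_{c,y}^2\mid y_T=x_T]$. Conditioning on the seed and $x_T$ shows that
$$\mathbb E\sum_{c\in P(x)}\frac{\Pi_{c,x}^2\,\mu_T^c(x)}{v_T^c(x)}\le t.\tag{4}$$
Conditioning on the seed and $x_S$ shows that
$$\mathbb E\sum_{c\in P(x)}\frac{\lambda_c^2\,v_T^c(x)}{\mu_S^c(x)}\le\mathbb E\sum_c\lambda_c^2\Pi_{c,y}^2\le\kappa\Big(\epsilon^2+\frac4n\Big)\le5\kappa\epsilon^2,\tag{5}$$
where $y$ is uniform subject to $y_T=x_T$. The middle inequality uses Definition 2.2 and accuracy on $F=e_y$. That estimate has second moment at most $\epsilon^2$ when $y_S\ne x_S$, and at most 4 otherwise.

Except with probability $2d\theta$, the sums in (4) and (5) are at most $t/\theta$ and $5\kappa\epsilon^2/\theta$ for all $u\in S$. Multiplying their terms for the counter in (3) shows that this counter serves $S$. Hence all non-empty sets are served with probability at least
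$$1-2^d(4\epsilon^2+2d\theta)\ge\tfrac12 .$$

*No counter usually serves a long growing sequence.* Fix $\Pi$, a counter $c$, and a growing sequence $S_1,\dots,S_{k+1}$ with new elements $u_j\in S_j$. Serving $S_j$ implies the event
$$\mu_{S_j}^c(x)\ge R\,\mu_{S_j\setminus\{u_j\}}^c(x)>0 .$$
Given all coordinates except $x_{u_j}$, this event has probability at most $1/R$ by Markov's inequality. The earlier events do not depend on $x_{u_j}$. All $k+1$ events therefore hold with probability at most $R^{-(k+1)}$.

A union bound over counters and sequences gives $M(2^d/R)^{k+1}$. This is below $\frac12$ for large $C$, since $2^d/R\le1280\,d^22^{6d}\kappa\epsilon^2$.

Consequently, for some seed and some $x$, the at most $t$ counters in $P(x)$ serve all non-empty sets, and each serves a family to which Lemma B.1 applies. Summing over these counters gives $\beta(d,k)\le tk$. ∎

## C Non-negative data with more memory

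*Proof of Theorem 3.5.* Let $q=2^d-1$, $\theta=\epsilon^2/(C_12^d)$ and $m=\lceil C_16^d\epsilon^{-2}\rceil$, where $C_1$ is a large constant. Choose $h_u,\sigma_u$ as in Section 2.3.

*Sketching.* Give each tuple three independent uniform values: a key $f(x)\in[\lceil\theta^{-13}\rceil]$, a sign $\chi(x)$, and a route $r(x)$ among the $q$ sub-queries. Define labels
$$b_u(x)=(h_u(x_u),\sigma_u(x_u))\ \text{ for }u\in[d],\qquad b_d(x)=r(x),\qquad b_{d+1}(x)=0,$$
and vectors
$$G_u(j,b)=\sum_{x:\,f(x)=j,\ b_u(x)=b}\chi(x)F(x),\qquad u\in[d+2].$$
We store the following, using fresh hash functions for items 2 and 3.

1. For each $S$, the convolution sketch for $S$ of the tuples routed to $S$.
2. For each $G_u$, a Count sketch with $l=O(1/\zeta)$ rows of width $O(d\theta^{-2-\zeta/2})$.
3. One Count sketch row of $F$ of constant width, whose norm we call $\nu$.

An update changes $(d+2)l+2$ counters, and the size is as claimed.

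*Recovering heavy tuples.* The procedure is scale invariant and returns zero for $F=0$, so assume $\|F\|_2=1$. Call $x$ *large* if $F(x)\ge\theta^3$. The following four events hold together with probability at least $0.95$.

- We have $\nu\in[\frac12,2]$, by Chebyshev's inequality.
- The at most $\theta^{-6}$ large tuples have distinct keys. This fails with probability at most $\theta$.
- The other tuples contribute at most $\theta/100$ in absolute value to every entry of every $G_u$. For each $u$, the expected sum of the fourth powers of these contributions is at most $\theta^6+3\theta^{13}$. The failure probability is thus $O(d\theta^2)$.
- Every median estimate $\hat G_u(j,b)$ is within $\theta/100$ of $G_u(j,b)$.

For the last event, $\sum_u\|G_u\|_2^2\le100(d+2)$ with probability at least $0.99$. In that case a row errs on a given entry with probability at most $\theta^{\zeta/2}/4$, and the median errs with probability at most $\theta^{\zeta l/4}$. There are only $\theta^{-O(1)}$ entries, so $l=O(1/\zeta)$ suffices.

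Define $\hat F(x)=|\hat G_{d+1}(f(x),0)|$ if $x$ is large and this value is at least $\theta\nu$. Otherwise let $\hat F(x)=0$. Note that $\hat F$ is independent of the routes and of the functions $h_u,\sigma_u$.

On the four events, the keys with $|\hat G_{d+1}(j,0)|\ge\theta\nu$ are exactly those of the tuples in the support of $\hat F$. The estimator finds these keys by enumeration and recovers each label as $\arg\max_b|\hat G_u(j,b)|$. Furthermore, the residual $D=F-\hat F$ satisfies
$$|D(x)|\le\min(F(x),3\theta)\quad\text{for all }x.\tag{6}$$

*Inference.* For sub-query $S$, let
$$F'(x)=\hat F(x)+q\,\mathbf 1[r(x)=S]\,D(x).$$
The stored sketch for $S$, together with the recovered weights and labels, determines the convolution sketch of $F'$. We apply the estimator of Section 2.3 to it.

Condition on any $\hat F$ satisfying (6). The entries $F'_S(a)$ are independent with means $F_S(a)$. Non-negativity gives $\|F_S\|_2\ge1$, so
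$$\operatorname{Var}F'_S(a)\le q\sum_{x:x_S=a}D(x)^2\le3q\theta F_S(a)\le3q\theta\|F_S\|_2^2,$$
$$\mathbb E\|F'_S\|_2^2\le\|F_S\|_2^2+q\|D\|_2^2\le2^d\|F_S\|_2^2 .$$
By Theorem 2.1, the convolution estimate for $F'$ differs from $Q_S$ in mean square by at most
$$(3q\theta+6^d/m)B_S^2\le4\epsilon^2B_S^2/C_1 .$$
It is therefore within $\epsilon B_S$ except with probability $0.05$. The algorithm outputs this estimate whenever the four events hold. ∎

*Proof of Theorem 3.6.* Let $K=\lfloor\epsilon^{-2}/5\rfloor$ and $N=200MK$. Draw a uniform attribute $u$, independent uniform tuples $x^1,\dots,x^K,z^1,\dots,z^N$, and a noise vector $\xi$. Set
$$F=\sum_ie_{x^i}+N^{-1/2}\sum_j\xi_je_{z^j},\qquad g_u=e_a .$$
Under hypothesis $H_1$, we take $a=x_u^i$ for a uniform $i$. Under $H_0$, we take $a$ uniform and independent.

With probability at least $0.99$, all independently drawn values of attribute $u$ are distinct. Then $Q_{\{u\}}$ equals 1 under $H_1$ and 0 under $H_0$, while $\epsilon B_{\{u\}}\le\epsilon\sqrt{K+1}<\frac12$. The estimator thus gives a test with error at most $0.11$ under each hypothesis.

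*Rounding the columns.* Fix the seed and the $z^j$, and write $\Pi_x$ for column $x$. Define
$$\|v\|_*=\min\Big\{\|w\|_2:\sum_jw_j\Pi_{z^j}=v\Big\},$$
with value $\infty$ if no such $w$ exists.

The leverage score of a fresh column $\Pi_x$ among these $N+1$ columns is $\|\Pi_x\|_*^2/(1+\|\Pi_x\|_*^2)$, or 1 if the norm is infinite. The scores are exchangeable and sum to at most $M$. Averaging over the $z^j$ as well, we get $\Pr[\|\Pi_x\|_*>1]\le2M/N=1/(100K)$.

Let $\rho=1/(400K\sqrt N)$. The $t$-sparse vectors with $\|v\|_*\le1$ have a $\rho$-net of size at most $(3M/\rho)^t$, obtained from one net per support. Let $y(x)$ be a nearest net point to $\Pi_x$, or 0 if $\|\Pi_x\|_*>1$.

In the sketch, replace each $\Pi_{x^i}$ by $y(x^i)$. Except with probability $0.01$, this amounts to shifting $\xi$ by a vector of length at most $K\rho\sqrt N=1/400$. By (N1), the test still errs with probability at most $0.13$. So the two laws of $(y(x^1),\dots,y(x^K),a)$ have total variation distance at least $0.74$, on average over the seed, the $z^j$ and $u$.

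*Information.* Let $I_u$ be the mutual information, in nats, between $y(x)$ and $x_u$ for uniform $x$. Since the coordinates of $x$ are independent, $\sum_uI_u$ is at most the entropy of $y(x)$. Thus
$$\sum_uI_u=O\big(t\log(M/\epsilon)\big).\tag{7}$$

The likelihood ratio of the two laws is $\frac1K\sum_i\Lambda(y(x^i),a)$, where $\Lambda(y,a)=n\Pr[x_u=a\mid y(x)=y]$. Under $H_0$ and given $a$, the summands are independent with mean 1. Also $I_u=\mathbb E_{H_0}[\Lambda\ln\Lambda]$ and $\Lambda\ln\Lambda\ge-1$, so
$$\mathbb E_{H_0}\big[\Lambda\,\mathbf 1[\Lambda>\sqrt K]\big]\le\frac{2(I_u+1)}{\ln K}.$$
The average of the truncated summands $\Lambda\,\mathbf 1[\Lambda\le\sqrt K]$ has conditional variance at most $K^{-1/2}$. The total variation distance is therefore at most
$$K^{-1/4}+\frac{2(I_u+1)}{\ln K}.$$
For this to average at least $0.74$, the average of $I_u$ must be $\Omega(\log K)$. Comparing with (7) completes the proof. ∎
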